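# On the optimal exponential rate of the condition number of Vandermonde submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first $n$ columns of the $N\times N$ Fourier matrix form a Vandermonde matrix, and Shah and Urschel recently found the exponential rate of the condition number of its worst $n\times n$ submatrix. We ask whether other nodes do better. Among all $N\times n$ Vandermonde-like matrices, with arbitrary distinct complex nodes, polynomial basis and nonzero row weights, we show that the least possible value of this worst condition number is $\binom Nn^{1/2}$, up to a factor polynomial in $N$. For $n=\lfloor N/2\rfloor$ the optimal base is therefore $\sqrt2$, while the base for the Fourier matrix is about $1.792$. The optimal rate is attained by a diagonally scaled Vandermonde matrix with explicit nodes spread over the Riemann sphere. The upper bound comes from Bombieri's inequality. The lower bound comes from a sharp inequality for logarithmic potentials, which we prove using the Ricci flow.

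## 1. Introduction

Let $1\le n\le N$ and $[N]=\{1,\dots,N\}$. We study the weighted Vandermonde-like matrices
$$A=\big(\omega_j\,p_k(z_j)\big)_{j\in[N],\ 0\le k\le n-1}\in\mathbb C^{N\times n},\tag{1.1}$$
where the nodes $z_j\in\mathbb C$ are distinct, the weights $\omega_j\in\mathbb C$ are nonzero, and $p_0,\dots,p_{n-1}$ is a basis of the polynomials of degree less than $n$. These matrices generate the generalized Reed–Solomon codes over $\mathbb C$. For every $S\subset[N]$ with $|S|=n$, the submatrix $A_S$ with rows in $S$ is invertible, so a vector $y$ can be recovered from any $n$ entries of $Ay$. This property is used in frame theory [1] and in distributed computation [10, 16]. The accuracy of the recovery is governed by
$$K(A)=\max_{|S|=n}\kappa(A_S),\qquad \kappa(A_S)=\|A_S\|_2\,\|A_S^{-1}\|_2 .$$
For this criterion applied to general matrices, see [7, 11].

The usual choice of nodes is the roots of unity. An unscaled square Vandermonde matrix is badly conditioned unless its nodes are roughly equispaced on or near the unit circle [15], and an unscaled Vandermonde frame can be tight with equal norms only if its nodes lie on that circle [1]. When $s=N-n$ is fixed, Fahim and Cadambe [10] obtained $K=O(N^{2s})$ with Chebyshev nodes, and Ramamoorthy and Tang [16] obtained $K=O(N^{s+5.5})$ with roots of unity. When $n/N$ tends to a limit in $(0,1)$, roots of unity give exponential growth, as shown by Moitra [14] and Barnett [3].

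The exact rate of this growth is due to Shah and Urschel [17, Corollary 1.2]. If $F_n$ consists of the first $n<N$ columns of the $N\times N$ Fourier matrix, then
$$\log K(F_n)=N\,\Phi(n/N)+O(\log N),\qquad \Phi(\alpha)=\frac2\pi\int_0^{\alpha\pi/2}\log\cot\phi\,d\phi.$$
The largest value of $\Phi$ is $\Phi(1/2)=2G/\pi$, where $G$ is Catalan's constant. They also estimate, under regularity assumptions, the condition number of a square Vandermonde-like matrix with complex nodes in terms of a logarithmic potential [17, Theorem 1.5].

These estimates concern a prescribed choice of nodes and basis. Here we ask for the best choice, and in particular whether $2G/\pi$ can be lowered. Let $K_*(N,n)$ be the infimum of $K(A)$ over all matrices of the form (1.1).

**Theorem 1.1.** *For all $1\le n\le N$,*
$$\frac1{77N^4}\binom Nn^{1/2}\le K_*(N,n)\le n^{3/2}\binom Nn^{1/2}.$$

The upper bound needs only a diagonal scaling of the ordinary Vandermonde matrix. Define
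$$B_n=\left(\binom{n-1}{k}^{1/2}\frac{z_j^k}{(1+|z_j|^2)^{(n-1)/2}}\right)_{j\in[N],\ 0\le k\le n-1},$$
whose rows have unit length. Let
$$\chi(z,z')=\frac{|z-z'|}{\sqrt{(1+|z|^2)(1+|z'|^2)}}$$
be the chordal distance on the Riemann sphere.

**Theorem 1.2.** *Let $z_1,\dots,z_N\in\mathbb C$ be distinct, and let*
$$\Lambda=\max_{j\in[N]}\ \sup_{z\in\mathbb C}\ \prod_{l\ne j}\frac{\chi(z,z_l)}{\chi(z_j,z_l)}.$$
*Then $K(B_n)\le\Lambda\,n^{3/2}\binom Nn^{1/2}$ for every $n\in[N]$.*

The Fekete points of the sphere, which maximize $\prod_{j<l}\chi(z_j,z_l)$, have $\Lambda=1$. They are not known explicitly, but the points of Beltrán, Etayo, Marzo and Ortega-Cerdà [5] can be used instead. Write $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$.

**Corollary 1.3.** *For every $N\ge16$ there are explicit nodes for which*
$$K(B_n)\le C\,n^{3/2}\binom Nn^{1/2}\qquad\text{for all }n\in[N],$$
*where $C$ is an absolute constant. For these nodes, if $N\to\infty$ and $n/N\to\alpha\in(0,1)$, then*
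$$\lim\frac{\log K(B_n)}N=\lim\frac{\log K_*(N,n)}N=\frac{H(\alpha)}2\le\frac2\pi\,\Phi(\alpha).$$

Thus the Fourier exponent is at least $\pi/2$ times the optimal one for every $\alpha\in(0,1)$. At $\alpha=1/2$ the base falls from $e^{2G/\pi}\approx1.792$ to $\sqrt2\approx1.414$. For fixed $s=N-n$, Corollary 1.3 gives $K=O(N^{(s+3)/2})$, which halves the coefficient of $s$ in the bound of [16]. Theorem 1.1 shows that no matrices of the form (1.1) lower this coefficient further.

The rate $H(\alpha)/2$ also occurs for random matrices. Shmalo showed that the least singular value among the $n\times n$ submatrices of a complex Gaussian $N\times n$ matrix is $\exp(-NH(\alpha)/2+o(N))$ in probability (see [19, Section 1]). Corollary 1.3 matches this rate deterministically.

Theorem 1.2 is a short consequence of Bombieri's inequality for the factors of a polynomial [4]. There is a parallel on the circle, where $e^{2G/\pi}$ is the sharp constant in an inequality of Boyd for factors [6]. Shub and Smale [18] introduced the use of spherical Fekete points to obtain well-conditioned polynomials, and Etayo [9] connected that problem to inequalities of Bombieri type.

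Most of the work lies in the lower bound, since the nodes may have any distribution. We follow [17] in passing from matrices to Lagrange polynomials and then to potentials. For a signed measure $\nu$ on the Riemann sphere, let
$$U^\nu(z)=\int\log\frac1{\chi(z,\eta)}\,d\nu(\eta).$$
The continuous form of the lower bound is the following.

**Theorem 1.4.** *Let $0<\alpha<1$, and let $\mu$ be a probability measure on the Riemann sphere with a smooth positive density. There are spherical caps $T_1,T_2$ with $\mu(T_1)=\mu(T_2)=\alpha$ such that $\nu=\mu|_{T_1}-\mu|_{T_2}$ satisfies*
$$\max U^\nu-\min U^\nu\ge H(\alpha).$$
*If $\mu$ is uniform, then no two sets of measure $\alpha$ give a value larger than $H(\alpha)$.*

To prove this, we regard $\mu$ as the area measure of a conformal metric and run the Ricci flow. If the largest range of such a potential were initially less than $H(\alpha)$, a maximum principle would force it to become negative in finite time. Hamilton [13] and Andrews and Bryan [2] used maximum principles of this kind for isoperimetric quantities on the sphere.

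**Remark 1.5.** Our lower bound applies to the matrices (1.1), and we make no claim about arbitrary $N\times n$ matrices. We also leave open the exact polynomial factor in Theorem 1.1, and whether nodes attaining the optimal rate must become uniformly distributed after a Möbius transformation.

Section 2 expresses the condition numbers in terms of binary forms. Section 3 proves Theorem 1.4 and does not involve matrices. Section 4 attaches a smooth potential to an arbitrary set of nodes and proves Theorems 1.1 and 1.2 and Corollary 1.3.

## 2. Vandermonde condition numbers and binary forms

A *form* is a homogeneous polynomial on $\mathbb C^2$. For $x,y\in\mathbb C^2$, put $[x,y]=x_1y_2-x_2y_1$. Given pairwise linearly independent vectors $\xi_1,\dots,\xi_N$ and a set $T\subset[N]$, let
$$\ell_j(x)=[\xi_j,x],\qquad P_T=\prod_{j\in T}\ell_j,\qquad R_j=P_{[N]\setminus j}.$$
We will use the identity
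$$[\xi_j,\xi_k]\,\ell_l+[\xi_k,\xi_l]\,\ell_j+[\xi_l,\xi_j]\,\ell_k=0.\tag{2.1}$$

The Bombieri norm of $P=\sum_{k=0}^dc_kx_1^{d-k}x_2^k$ is defined by $\|P\|_B^2=\sum_k|c_k|^2/\binom dk$. We recall its standard properties.

**Proposition 2.1.** *Let $P$ and $Q$ be forms of degrees $d$ and $d'$. Then*

1. $\max_{|x|=1}|P(x)|\le\|P\|_B\le\sqrt{d+1}\,\max_{|x|=1}|P(x)|$,
2. $\|P\|_B\|Q\|_B\le\binom{d+d'}{d}^{1/2}\|PQ\|_B$.

Part (1) follows from the Cauchy–Schwarz inequality and the fact that $\|P\|_B^2/(d+1)$ is the mean of $|P|^2$ on the unit sphere. Part (2) is Bombieri's inequality [4].

**Lemma 2.2.** *In the setting of Theorem 1.2, if $|S|=n$, then every column of $(B_n)_S^{-1}$ has length at most $\Lambda\sqrt n\,\binom Nn^{1/2}$.*

*Proof.* Take $\xi_j=(1,z_j)/\sqrt{1+|z_j|^2}$, so that $\max_{|x|=1}|R_j(x)|\le\Lambda|R_j(\xi_j)|$. The matrix $B_n$ sends the coordinates of a form of degree $n-1$, in a basis orthonormal for $\|\cdot\|_B$, to its values at the $\xi_j$. Hence the column of $(B_n)_S^{-1}$ indexed by $j\in S$ has length
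$$\frac{\|P_{S\setminus j}\|_B}{|P_{S\setminus j}(\xi_j)|}=\frac{\|P_{S\setminus j}\|_B\,|P_{S^c}(\xi_j)|}{|R_j(\xi_j)|}\le\frac{\|P_{S\setminus j}\|_B\,\|P_{S^c}\|_B}{|R_j(\xi_j)|}\le\binom{N-1}{n-1}^{1/2}\frac{\|R_j\|_B}{|R_j(\xi_j)|}.$$
The last fraction is at most $\Lambda\sqrt N$, and $N\binom{N-1}{n-1}=n\binom Nn$. ∎

For the lower bound, we first eliminate the basis and absorb the weights into the lengths of the $\xi_j$.

**Lemma 2.3.** *Let $n\ge2$, let $A$ be of the form (1.1), and let $K=K(A)$. There are pairwise linearly independent $\xi_1,\dots,\xi_N\in\mathbb C^2$ such that*
$$|P_T(\xi_q)|\le K\,|P_T(\xi_l)|\qquad\text{whenever }|T|=n-1,\ l\notin T,\ q\in[N].\tag{2.2}$$

*Proof.* Let $\sigma_j>0$ be the length of row $j$ of $A$, and put $\xi_j=(|\omega_j|/\sigma_j)^{1/(n-1)}(1,z_j)$. Write $P_T(1,z)=\sum_ky_kp_k(z)$. Then
$$|P_T(\xi_j)|=|(Ay)_j|/\sigma_j\le\|y\|_2\qquad\text{for all }j.$$
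For $S=T\cup\{l\}$, the only nonzero entry of $A_Sy$ is $(Ay)_l$. Since $\sigma_l\le\|A_S\|_2$,
$$\|y\|_2\le\|A_S^{-1}\|_2\,\sigma_l\,|P_T(\xi_l)|\le K\,|P_T(\xi_l)|.\qquad∎$$

Now suppose that $2\le n\le N-2$. On forms $P$ of degree $n-1$ and forms $Q$ of degree $N-n-1$, define the norms
$$\|P\|_+=\max_{q\in[N]}|P(\xi_q)|,\qquad\|Q\|_-=\max_{l\in[N]}\frac{|Q(\xi_l)|}{|R_l(\xi_l)|}.$$
The next lemma bounds a product of these two norms by a single power of $K$, which is needed for the sharp exponent.

**Lemma 2.4.** *Suppose that (2.2) holds. If $|S|=n$, $j\in S$ and $k\notin S$, then*
$$|[\xi_j,\xi_k]|\;\|P_{S\setminus j}\|_+\;\|P_{S^c\setminus k}\|_-\le2K.$$

*Proof.* Put $T=S\setminus j$ and $T'=S^c\setminus k$. For $q,l\in[N]$, we must bound
$$Z=\frac{|[\xi_j,\xi_k]|\,|P_T(\xi_q)|\,|P_{T'}(\xi_l)|}{|R_l(\xi_l)|}.$$
If $l\in T'$, then $Z=0$. If $l\in\{j,k\}$, then $Z=|P_T(\xi_q)|/|P_T(\xi_l)|\le K$.

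If $l\in T$, put $T_0=T\setminus l$, so that $R_l=P_{T_0}\ell_j\ell_kP_{T'}$. Evaluating (2.1) at $\xi_q$ gives
$$Z=\frac{|P_{T_0}(\xi_q)|}{|P_{T_0}(\xi_l)|}\cdot\frac{|[\xi_j,\xi_k]\,\ell_l(\xi_q)|}{|\ell_j(\xi_l)\,\ell_k(\xi_l)|}\le\frac{|P_{T_0\cup j}(\xi_q)|}{|P_{T_0\cup j}(\xi_l)|}+\frac{|P_{T_0\cup k}(\xi_q)|}{|P_{T_0\cup k}(\xi_l)|}\le2K.\qquad∎$$

## 3. Logarithmic potentials and the Ricci flow

Fix $\alpha\in(0,1)$. We identify the Riemann sphere with the space $\mathbb P^1$ of lines in $\mathbb C^2$. The chordal distance between the lines through unit vectors $x$ and $y$ is $|[x,y]|$.

Subsection 3.1 rewrites the quantity in Theorem 1.4 in terms of means over circles. Subsection 3.2 computes its second variation. Subsection 3.3 uses that computation to control its derivative along the flow.

### 3.1. Potentials and circular means

Call a smooth function $u:\mathbb C^2\setminus\{0\}\to\mathbb R$ *log-homogeneous* if $u(\lambda x)=u(x)+\log|\lambda|$ for all $\lambda\in\mathbb C\setminus\{0\}$. Such a function satisfies $x_1\partial_{x_1}u+x_2\partial_{x_2}u=1/2$. Differentiating in $\bar x_1$ and $\bar x_2$ shows that $x$ lies in the kernel of the complex Hessian of $u$ at $x$. There is therefore a smooth real function $W$, with $W(\lambda x)=|\lambda|^{-4}W(x)$, such that
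$$\partial_z\partial_{\bar z}\,u(b+za)=|[a,b]|^2\,W(b+za)\tag{3.1}$$
for every basis $(a,b)$ of $\mathbb C^2$.

We call $u$ *admissible* if $W>0$. In that case $W(x)\,|[x,dx]|^2$ is a smooth conformal metric on $\mathbb P^1$. In the chart $z\mapsto b+za$, with $|[a,b]|=1$, it equals $g(z)|dz|^2$, where $g(z)=W(b+za)$. Since $u(b+za)=\log|z|+u(a+b/z)$, Green's formula shows that its area is $\pi/2$.

Let $\mu$ be the area measure, normalized to have mass one. Representing points of $\mathbb P^1$ by unit vectors $\eta$, we have
$$u(x)=\int\log|[\eta,x]|\,d\mu(\eta)+\text{constant},\tag{3.2}$$
because the difference between $u$ and the integral is a harmonic function on $\mathbb P^1$. Conversely, (3.2) defines an admissible function for every probability measure $\mu$ with a smooth positive density.

Throughout, $w=re^{i\theta}$, and $\langle\cdot\rangle$ denotes the mean over $\theta$. For a log-homogeneous function $u$ and a basis $(a,b)$, define
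$$E_u(a,b;r)=\langle u(b+wa)\rangle-u(b)-\alpha\log r.$$
If $u$ is admissible, define also
$$D_u(a,b)=\inf_{r>0}E_u(a,b;r),\qquad J_u(a,b)=D_u(a,b)+D_u(b,a).$$

**Lemma 3.1.** *Let $u$ be admissible. As a function of $\log r$, $E_u(a,b;r)$ has a positive second derivative and attains its minimum. Moreover, with $\rho(\eta)=\log\big(|[\eta,a]|/|[\eta,b]|\big)$,*
$$J_u(a,b)=\max_{\mu(T_1)=\mu(T_2)=\alpha}\left(\int_{T_1}\rho\,d\mu-\int_{T_2}\rho\,d\mu\right),\tag{3.3}$$
*and the maximum is attained by spherical caps. In particular, $J_u$ defines a continuous function on $\mathbb P^1\times\mathbb P^1$ that is zero on the diagonal and positive elsewhere.*

*Proof.* Put $\tau=\log r$. By (3.2) and Jensen's formula,
$$E_u(a,b;r)=\int\max(\rho+\tau,0)\,d\mu-\alpha\tau.$$
The first derivative in $\tau$ is $\mu\{\rho>-\tau\}-\alpha$, which runs from $-\alpha$ to $1-\alpha$. By (3.1), the second derivative is $4r^2|[a,b]|^2\langle W(b+wa)\rangle>0$. This proves the first claim.

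If $\mu(T)=\alpha$, then
$$\int_T\rho\,d\mu=\int_T(\rho+\tau)\,d\mu-\alpha\tau\le E_u(a,b;r).$$
Equality holds when $\tau$ is the minimizer and $T$ is the cap $\{\rho>-\tau\}$. Exchanging $a$ and $b$ replaces $\rho$ by $-\rho$, and (3.3) follows.

The right side of (3.3) is unchanged when $a$ or $b$ is rescaled. It vanishes when they are proportional, and otherwise it is positive because $\rho$ is not constant. It is continuous because $x\mapsto\log|[\,\cdot\,,x]|$ is continuous with values in $L^1(\mu)$. ∎

By the implicit function theorem, the minimizing radius depends smoothly on $(a,b)$, and on $t$ for a smooth family $u_t$ of admissible functions.

### 3.2. The second variation

**Lemma 3.2.** *Let $u$ be admissible, let $|[a,b]|=1$, and let $r$ minimize $E_u(a,b;\cdot)$. For $\beta,\gamma>0$ and $\zeta\in\mathbb C$, put*
$$a_\zeta=a-\gamma\bar\zeta\,b,\qquad b_\zeta=b+\beta\zeta\,a.$$
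*Then*
$$\partial_\zeta\partial_{\bar\zeta}\,D_u(a_\zeta,b_\zeta)\Big|_{\zeta=0}\ \ge\ (\beta+\gamma r^2)^2\exp\langle\log W(b+wa)\rangle-\beta^2\,W(b).$$

*Proof.* Let $V(z)=u(b+za)$, so that $V_{z\bar z}=g$. Let $\mathcal E(\zeta,\tau)=E_u(a_\zeta,b_\zeta;e^\tau)$. We have
$$b_\zeta+wa_\zeta=(1-\gamma\bar\zeta w)\,b+(w+\beta\zeta)\,a,$$
and $\langle\log|1-\gamma\bar\zeta w|\rangle=0$ for small $\zeta$. Therefore, near $(0,\log r)$,
$$\mathcal E(\zeta,\tau)=\left\langle V\!\left(\frac{w+\beta\zeta}{1-\gamma\bar\zeta w}\right)\right\rangle-V(\beta\zeta)-\alpha\tau,\qquad w=e^{\tau+i\theta}.$$
At $\zeta=0$, the derivatives $\partial_\zeta$, $\partial_{\bar\zeta}$ and $\partial_\zeta\partial_{\bar\zeta}$ of the fraction are $\beta$, $\gamma w^2$ and $\beta\gamma w$. The chain rule gives, at $\zeta=0$,
$$\begin{aligned}
\mathcal E_\zeta&=\langle\beta V_z+\gamma\bar w^2V_{\bar z}\rangle-\beta V_z(0),\\
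\mathcal E_{\zeta\bar\zeta}&=(\beta^2+\gamma^2|w|^4)\langle g\rangle+2\beta\gamma\operatorname{Re}\langle w^2V_{zz}+wV_z\rangle-\beta^2g(0),
\end{aligned}$$
where the functions inside the means are evaluated at $w$.

For any smooth $f$, the mean of $\partial_\theta f(w)$ is zero, and so
$$\langle wf_z\rangle=\langle\bar wf_{\bar z}\rangle=\tfrac12\,\partial_\tau\langle f\rangle.$$
We apply this to $f=zV_z$, $f=V_z$ and $f=\bar z^2V_{\bar z}$. At $(0,\log r)$, the result is
$$\begin{aligned}
\mathcal E_{\zeta\bar\zeta}&=(\beta+\gamma r^2)^2\langle g\rangle-\beta^2g(0),\\
\mathcal E_{\zeta\tau}&=2(\beta+\gamma r^2)\langle\bar wg\rangle,\\
\mathcal E_{\tau\tau}&=4r^2\langle g\rangle.
\end{aligned}$$
Differentiating the equation $\mathcal E_\tau=0$ that defines the minimizer, we obtain
$$\partial_\zeta\partial_{\bar\zeta}D_u=\mathcal E_{\zeta\bar\zeta}-\frac{|\mathcal E_{\zeta\tau}|^2}{\mathcal E_{\tau\tau}}=(\beta+\gamma r^2)^2\,(1-|c|^2)\langle g\rangle-\beta^2g(0),$$
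where $c=\langle e^{-i\theta}g\rangle/\langle g\rangle$ satisfies $|c|<1$.

It remains to apply the easy half of Szegő's theorem. Since $\langle\log|1-ce^{i\theta}|\rangle=0$, Jensen's inequality gives
$$(1-|c|^2)\langle g\rangle=\big\langle|1-ce^{i\theta}|^2g\big\rangle\ge\exp\langle\log g\rangle.\qquad∎$$

If $u$ is admissible, then $v=-\frac14\log W$ is log-homogeneous. At a maximum of $J_u$, Lemma 3.2 gives a sharp inequality for $v$.

**Lemma 3.3.** *Let $u$ be admissible. There are a basis $(a,b)$ maximizing $J_u$, and a radius $r$ minimizing both $E_u(a,b;\cdot)$ and $E_u(b,a;\cdot)$, such that*
$$E_v(a,b;r)+E_v(b,a;r)\ge H(\alpha).$$

*Proof.* By Lemma 3.1, the maximum of $J_u$ is attained at some basis $(a,b)$. Multiplying $a$ by $\lambda>0$ divides the first minimizing radius by $\lambda$ and multiplies the second by $\lambda$. We may therefore assume that both radii equal $r$. Multiplying $a$ and $b$ by a common factor, we may also assume that $|[a,b]|=1$. Put
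$$\Gamma_1=\exp\langle\log W(b+wa)\rangle,\qquad\Gamma_2=\exp\langle\log W(a+wb)\rangle.$$

The substitution $\zeta\mapsto-\bar\zeta$ preserves $\partial_\zeta\partial_{\bar\zeta}$ and exchanges the roles of $(a,\gamma)$ and $(b,\beta)$. Lemma 3.2 thus applies to $D_u(b_\zeta,a_\zeta)$ as well. Since $J_u(a_\zeta,b_\zeta)$ is largest at $\zeta=0$, its Laplacian there is nonpositive. Hence
$$\begin{aligned}
\beta^2W(b)+\gamma^2W(a)&\ge(\beta+\gamma r^2)^2\,\Gamma_1+(\gamma+\beta r^2)^2\,\Gamma_2\\
&\ge2(\beta+\gamma r^2)(\gamma+\beta r^2)\sqrt{\Gamma_1\Gamma_2}\\
&\ge2\beta\gamma\,(1+r^2)^2\sqrt{\Gamma_1\Gamma_2}.
\end{aligned}$$
The choice $\beta=W(b)^{-1/2}$, $\gamma=W(a)^{-1/2}$ yields $W(a)W(b)\ge(1+r^2)^4\,\Gamma_1\Gamma_2$. Therefore
$$E_v(a,b;r)+E_v(b,a;r)=\frac14\log\frac{W(a)W(b)}{\Gamma_1\Gamma_2}-2\alpha\log r\ge\log(1+r^2)-\alpha\log r^2.$$
The right side is smallest at $r^2=\alpha/(1-\alpha)$, where it equals $H(\alpha)$. ∎

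### 3.3. A maximum principle along the flow

We use the following theorem of Hamilton [12]; see also [8, Chapter 5]. For every smooth metric on a closed surface, the normalized Ricci flow
$$\partial_tg=2(\overline{\mathcal K}-\mathcal K)\,g$$
has a smooth solution for all $t\ge0$. Here $\mathcal K$ is the Gauss curvature and $\overline{\mathcal K}$ is its mean. The flow preserves the area and the conformal class. We will not need its convergence.

**Lemma 3.4.** *Every admissible $u$ satisfies $\max J_u\ge H(\alpha)$.*

*Proof.* The metric of $u$ has area $\pi/2$, so $\overline{\mathcal K}=8$ by the Gauss–Bonnet theorem. In a chart, $\mathcal K=-2(\log g)_{z\bar z}/g$. After a constant rescaling of time, the flow starting from this metric is
$$\partial_tg=g+\tfrac14(\log g)_{z\bar z}.\tag{3.4}$$
Write the metric at time $t$ as $W_t(x)|[x,dx]|^2$, let $v_t=-\frac14\log W_t$, and define
$$u_t=e^tu-\int_0^te^{t-s}v_s\,ds.$$
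Then $u_t$ is log-homogeneous and $\partial_tu_t=u_t-v_t$. By (3.4), the difference $\partial_z\partial_{\bar z}u_t(b+za)-g_t(z)$ equals its own time derivative. It vanishes at $t=0$, and hence for all $t$. So $u_t$ is admissible, and its function $W$ in (3.1) is $W_t$.

The quantity $J^*(t)=\max J_{u_t}$ is positive. It is continuous in $t$, because the definition of $J$ gives $|J_{u_t}-J_{u_s}|\le4\sup|u_t-u_s|$.

Suppose that $J^*(0)<H(\alpha)-\delta$ for some $\delta>0$. Since $J^*$ stays positive, there is a first time $t_0>0$ at which
$$J^*(t_0)=H(\alpha)-\delta-\delta t_0/2.$$
Take $(a,b)$ and $r$ from Lemma 3.3, applied to $u_{t_0}$. For $t\le t_0$ we have $J_{u_t}(a,b)\le H(\alpha)-\delta-\delta t/2$, with equality at $t_0$. Consequently
$$\frac d{dt}J_{u_t}(a,b)\Big|_{t=t_0}\ge-\frac\delta2.$$

On the other hand, the two minimizing radii are critical points, so their motion does not contribute to this derivative. Using $\partial_tu_t=u_t-v_t$ and Lemma 3.3,
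$$\frac d{dt}J_{u_t}(a,b)\Big|_{t=t_0}=J^*(t_0)-E_{v_{t_0}}(a,b;r)-E_{v_{t_0}}(b,a;r)\le J^*(t_0)-H(\alpha)\le-\delta.$$
This is a contradiction. ∎

*Proof of Theorem 1.4.* Define $u$ by (3.2). The expression maximized in (3.3) is $U^\nu(b)-U^\nu(a)$, so the first claim follows from Lemmas 3.1 and 3.4.

If $\mu$ is uniform, then $\chi(z,\eta)^2$ is uniformly distributed on $[0,1]$ for each $z$. For any two sets of measure $\alpha$, it follows that
$$|U^\nu(z)|\le\frac12\int_{1-\alpha}^1\log s\,ds-\frac12\int_0^\alpha\log s\,ds=\frac{H(\alpha)}2.\qquad∎$$

## 4. Proofs of Theorems 1.1 and 1.2 and Corollary 1.3

To apply Lemma 3.4, we must replace the nodes by a smooth measure. The nodes may cluster at many different scales, so we use a smoothing that does not depend on a choice of scale.

### 4.1. A smooth potential for an arbitrary set of nodes

In this subsection, let $2\le n\le N-2$, and suppose that $\xi_1,\dots,\xi_N$ satisfy (2.2). Put $m=N-2$ and $\alpha=(n-1)/m\in(0,1)$, and define
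$$f_{jk}=[\xi_j,\xi_k]\,P_{[N]\setminus\{j,k\}},\qquad u=\frac1{2m}\log\sum_{j<k}|f_{jk}|^2.$$
Using the norms of Section 2, define also
$$\varphi(x)=\max_{\|P\|_+\le1}|P(x)|,\qquad\psi(x)=\max_{\|Q\|_-\le1}|Q(x)|.$$

**Lemma 4.1.** *The function $u$ is admissible, and $\varphi\,\psi\le\sqrt N\,e^{mu}$.*

*Proof.* For $j,l<N$, the value $f_{jN}(\xi_l)$ is $-R_j(\xi_j)$ if $l=j$ and zero otherwise. By Lagrange interpolation, every form $f$ of degree $m$ satisfies
$$f=-\sum_{j<N}\frac{f(\xi_j)}{R_j(\xi_j)}\,f_{jN}.\tag{4.1}$$
Thus the $f_{jk}$ span the forms of degree $m$. They have no common zero other than the origin, so $u$ is smooth and log-homogeneous.

Fix a basis $(a,b)$ and consider the vector $\mathbf f(z)=(f_{jk}(b+za))_{j<k}$. The span of its entries contains $1$ and $z$, so $\mathbf f(z)$ and $\mathbf f'(z)$ are linearly independent for every $z$. Hence
$$\partial_z\partial_{\bar z}\log\|\mathbf f\|_2^2=\frac{\|\mathbf f\|_2^2\|\mathbf f'\|_2^2-|\mathbf f^*\mathbf f'|^2}{\|\mathbf f\|_2^4}>0,$$
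and $u$ is admissible.

Finally, if $\|P\|_+\le1$ and $\|Q\|_-\le1$, then the coefficients of $f=PQ$ in (4.1) have modulus at most one. The Cauchy–Schwarz inequality gives $|PQ|\le\sqrt N\,e^{mu}$. ∎

**Lemma 4.2.** *For every basis $(a,b)$,*
$$m\,D_u(a,b)\le\log\big(77KN^3\varphi(a)\psi(b)\big)-m\,u(b).$$

*Proof.* Consider the $N$ ratios $|\ell_l(b)|/|\ell_l(a)|\in[0,\infty]$. At most one is zero and at most one is infinite. The $n$th smallest is therefore a number $r\in(0,\infty)$. Let $S$ index the $n$ smallest ratios, with ties broken arbitrarily, and set
$$s_l=\max\big(|\ell_l(b)|,\,r|\ell_l(a)|\big),\qquad M_{jk}=|[\xi_j,\xi_k]|\prod_{l\ne j,k}s_l.$$
Then $s_l=r|\ell_l(a)|$ for $l\in S$, and $s_l=|\ell_l(b)|$ for $l\notin S$.

We first bound $M_{jk}$. If $j\in S$ and $k\notin S$, Lemma 2.4 gives
$$M_{jk}=r^{n-1}\,|[\xi_j,\xi_k]|\,|P_{S\setminus j}(a)|\,|P_{S^c\setminus k}(b)|\le Y,\qquad Y:=2Kr^{n-1}\varphi(a)\psi(b).$$
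The map $\ell\mapsto\max(|\ell(b)|,r|\ell(a)|)$ is a norm on linear forms. Applying it to (2.1) shows that $M_{jk}\le M_{jl}+M_{lk}$ for distinct $j,k,l$. If $j$ and $k$ lie on the same side of the partition $S\cup S^c$, we take $l$ on the other side. It follows that $M_{jk}\le2Y$ for all $j\ne k$.

Next, for $w=re^{i\theta}$, put $h_l=s_l/|\ell_l(b+wa)|$. Apart from finitely many values of $\theta$, we have $|f_{jk}(b+wa)|=M_{jk}\,h_jh_k\prod_lh_l^{-1}$, and so
$$e^{mu(b+wa)}\le\sqrt2\,Y\Big(\sum_jh_j^2\Big)\prod_lh_l^{-1}\le\sqrt2\,Y\Big(\sum_jh_j^{2/3}\Big)^3\prod_lh_l^{-1}.\tag{4.2}$$

Each $1/h_l$ has the form $|1-c_le^{i(\theta-\theta_l)}|$ with $0\le c_l\le1$. Therefore $\langle\log h_l\rangle=0$. Moreover, for $|\theta|\le\pi$ and $0\le c\le1$,
$$|1-ce^{i\theta}|^2=(1-c)^2+4c\sin^2\tfrac\theta2\ge\sin^2\tfrac\theta2\ge\frac{\theta^2}{\pi^2},$$
which gives $\langle h_l^{2/3}\rangle\le3$.

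We take logarithms in (4.2), average over $\theta$, and apply Jensen's inequality to obtain
$$m\,\langle u(b+wa)\rangle\le\log(\sqrt2\,Y)+3\log(3N)=\log\big(54\sqrt2\,KN^3\varphi(a)\psi(b)\big)+(n-1)\log r.$$
The lemma follows, since $n-1=m\alpha$, $54\sqrt2<77$ and $D_u(a,b)\le E_u(a,b;r)$. ∎

### 4.2. Completing the proofs

*Proof of Theorem 1.2.* Let $|S|=n$. The rows of $(B_n)_S$ have unit length, so its Frobenius norm is $\sqrt n$. By Lemma 2.2, the Frobenius norm of its inverse is at most $\Lambda\,n\binom Nn^{1/2}$. Multiplying these bounds gives the result. ∎

*Proof of Theorem 1.1.* For the upper bound, choose $N$ points of the Riemann sphere that maximize $\prod_{j<l}\chi(z_j,z_l)$, and rotate them so that none is $\infty$. Replacing one point by any other cannot increase the product, so $\Lambda=1$. Now apply Theorem 1.2.

For the lower bound, we may assume that $2\le n\le N-2$, since otherwise $\binom Nn\le N$ and $K_*(N,n)\ge1$. Let $A$ be of the form (1.1), and let $K=K(A)$. Take the vectors $\xi_j$ from Lemma 2.3, and define $m$, $\alpha$ and $u$ as in Subsection 4.1.

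By Lemmas 3.4 and 4.1, some basis $(a,b)$ satisfies $J_u(a,b)\ge H(\alpha)$. We apply Lemma 4.2 to $(a,b)$ and to $(b,a)$, and then use Lemma 4.1:
$$e^{mH(\alpha)}\le(77KN^3)^2\,\frac{\varphi(a)\psi(a)}{e^{mu(a)}}\,\frac{\varphi(b)\psi(b)}{e^{mu(b)}}\le77^2K^2N^7.$$
On the other hand,
$$e^{mH(\alpha)}\ge\binom{N-2}{n-1}=\frac{n(N-n)}{N(N-1)}\binom Nn\ge\frac1N\binom Nn.$$
Hence $K\ge\binom Nn^{1/2}/(77N^4)$. ∎

*Proof of Corollary 1.3.* For $N\ge16$, the construction in [5, Lemma 1.6, Theorem 1.9 and Section 4] gives explicit points $z_1,\dots,z_N$, equally spaced along circles of latitude, with the following property. There are a number $c_N>0$ and an absolute constant $C_0$ such that, for all $z$,
$$C_0^{-1}c_N\min_l\chi(z,z_l)\le\prod_{l=1}^N\chi(z,z_l)\le C_0\,c_N\min_l\chi(z,z_l).$$
Divide by $\chi(z,z_j)$. The product $\prod_{l\ne j}\chi(z,z_l)$ is then at most $C_0c_N$ everywhere. Letting $z\to z_j$ shows that it is at least $c_N/C_0$ at $z_j$. Thus $\Lambda\le C_0^2$, and Theorem 1.2 gives the first claim. The two limits follow from Theorem 1.1 and Stirling's formula.

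It remains to compare the rates. We have
$$\Phi''(\alpha)=-\frac\pi{\sin\pi\alpha},\qquad H''(\alpha)=-\frac1{\alpha(1-\alpha)}.$$
Since $\sin\pi\alpha\le4\alpha(1-\alpha)$ on $[0,1]$, the function $\Phi-\frac\pi4H$ is concave there. It vanishes at both endpoints, so it is nonnegative. This is the inequality $\frac12H\le\frac2\pi\Phi$. ∎
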